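\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The cost of finding a second solution of a well-conditioned semilinear elliptic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Methods for computing multiple solutions of a semilinear elliptic equation often start from a known solution and search for another. We determine the worst-case cost of this search for the Dirichlet problem $-\Delta u=\lambda f(x,u)$ on $(0,1)^n$, $n=2,3$, where $f$ is a polynomial in $u$ with bounded variable coefficients. The problem is assumed to be well conditioned uniformly in $\lambda$: every function with a small residual is bounded and has a boundedly invertible linearization. For $f=a(x)u+b(x)u^2(1-u)$ with $b\ge0$, we construct such problems which have either the trivial solution only or at least $\exp(c\lambda^{n/2})$ solutions, and we prove that it is NP-hard to tell which. Counting the solutions is \#P-hard. Under the exponential time hypothesis, no method finds a second solution of these problems in time $\exp(c\lambda^{(n-1)/2})$, even to a small fixed accuracy. The power of $\lambda$ is sharp: for every fixed degree and conditioning constant, we give an algorithm that finds a second solution, if there is one, and computes the exact number of solutions in time $\exp(C\lambda^{(n-1)/2})$.
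\end{abstract}

\end{frontmatter}

\section{Introduction}

The steady states of reacting, diffusing or buckling systems are described by nonlinear elliptic equations, and such a system often has several of them. Once a rough approximation of a non-degenerate solution is available, Newton's method refines it quickly. Much less is known about the cost of obtaining the rough approximation, or of making sure that no solution has been overlooked.

We study these costs for the problem
\begin{equation}\label{model}
\left\{\begin{array}{cl}
-\Delta u=\lambda f(x,u), & x\in\Omega=(0,1)^n,\\
u=0, & x\in\partial\Omega,
\end{array}\right.
\qquad f(x,u)=\sum_{j=0}^d a_j(x)u^j,\qquad |a_j|\le1,
\end{equation}
where $n\le3$ and $\lambda$ is large. Hu, Li, Xu and Ying \cite{HLXY} ask for the exact number of solutions of equations with polynomial nonlinearity, and whether all of the solutions can be computed. Their method starts from a known solution, which is the trivial one when that is available. It takes initial guesses along singular vectors of the Jacobian, applies deflation \cite{FBF,RWB}, and refines the result on a hierarchy of randomized neural networks. It uses no prior information on the solutions and performs well in their tests. Its error estimate is local, and holds near a given non-degenerate solution. This leaves the following question: \emph{if all solutions are bounded and uniformly non-degenerate, and a small residual always indicates a nearby solution, how fast can any method get from the trivial solution to a second one?}

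The lower bounds known to us concern other difficulties. The Poisson and Laplace equations are \#P-hard when the data are given by programs and the cost is measured in the number of correct digits \cite{KSZ,BBK}. Here the data will be explicit tables and the accuracy will be fixed. Finding exact or approximate critical points of a cubic polynomial in many variables is NP-hard \cite{AZ,AH}, and so is finding another solution of many combinatorial problems \cite{YS}. In those reductions the couplings between the unknowns can be chosen freely. In \eqref{model} there is one scalar unknown, the only coupling is the Laplacian, and solutions of every amplitude have to be accounted for. As for upper bounds, the real zeros of a well-conditioned polynomial system can be counted by a grid search \cite{CKMW}. Its cost is exponential in the number of unknowns, which for \eqref{model} is of order $\lambda^{n/2}$.

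We show that the correct power is $\lambda^{(n-1)/2}$. The contributions are the following.
\begin{enumerate}
\item For $n=2,3$, we turn a Boolean formula $\varphi$ with $\#\varphi$ satisfying assignments into a problem \eqref{model} with $f=a(x)u+b(x)u^2(1-u)$. It has exactly $1+2^k\#\varphi$ solutions, where $k$ is known, and its conditioning does not depend on $\varphi$.
\item It follows that detecting a second solution is NP-hard and that counting the solutions is \#P-hard. Under the exponential time hypothesis (ETH), neither can be done in time $\exp(c\lambda^{(n-1)/2})$. Under the randomized ETH, this limit applies to randomized methods such as that of \cite{HLXY}.
\item For well-conditioned problems of any fixed degree, we compute the exact number of solutions, and a second solution if one exists, in time $\lambda^C\exp(C\lambda^{(n-1)/2})$. This can be far smaller than the number of solutions, and it is polynomial for $n=1$.
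\end{enumerate}

Several tools are borrowed. The layouts of formulas follow \cite{Gol,Lic,KB}, and the analogous power $1-1/n$ of the input size is known for geometric graph problems \cite{MS,dB}. Continuation from an almost uncoupled network is the idea of the anti-integrable limit \cite{AA,MSe}. The passage from deep periodic wells to a lattice is the tight-binding approximation. It was justified for a one-dimensional nonlinear problem in \cite{PSM}, and used in a hardness proof for many-electron systems in \cite{SV}. Counting zeros by a degree goes back to Kronecker and Picard, and computing the degree from signs to \cite{Ste}. The new ingredients are a cubic network whose sites can only leave the zero state all together, a tight-binding reduction that accounts for all solutions uniformly in the volume, and a counting formula that can be evaluated one cross-section at a time.

Section 2 defines the class of problems and states the results. Section 3 constructs the hard problems, Section 4 gives the matching algorithm, and Section 5 concludes.

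\section{Model description}

Unless indicated otherwise, $\|\cdot\|$ is the maximum norm of a function or a vector, or the induced operator norm. We write $B(v,r)$ for the closed ball and $B_r=B(0,r)$. The constants $C,c>0$ may change from line to line. They never depend on $\lambda$, on the coefficients or on the formula under consideration.

\subsection{Well-conditioned problems}

Let $X=X(\Omega)=\{u\in H_0^1(\Omega):\Delta u\in L^\infty(\Omega)\}$. Odd reflection in the faces shows that $X\subset H^2(\Omega)\cap C^1(\overline\Omega)$. A solution of \eqref{model} means a bounded weak solution, and so it belongs to $X$. We take $\lambda\ge2$ to be an integer.

We call \eqref{model} \emph{$\kappa$-conditioned} if every $v\in X$ with $\|\lambda^{-1}\Delta v+f(\cdot,v)\|\le1/\kappa$ satisfies
\begin{equation}\label{cond}
\|v\|\le\kappa,\qquad \|h\|\le\kappa\,\|\lambda^{-1}\Delta h+f_u(\cdot,v)h\|\quad\text{for all }h\in X.
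\end{equation}
This is a maximum-norm analogue of the condition number in \cite{CKMW}. It implies Assumptions A and B of \cite{HLXY} at every solution, and the linearization at a solution has no eigenvalue in $(-\lambda/\kappa,\lambda/\kappa)$. We shall see in Section 4.1 that it also keeps the solutions a fixed distance apart, and places a solution near every function of small residual.

\subsection{Main results}

A \emph{formula} is a conjunction of clauses, each of which is a disjunction of one, two or three literals of distinct Boolean variables. Every variable is assumed to occur. The \emph{size} of the formula is the total number of literals in its clauses.

\begin{thm}\label{construction}
Let $n\in\{2,3\}$. There are constants $\kappa,C,c>0$, a rational number $\bar u$ and a finite set $\Sigma\subset\mathbb{Q}\cap[-1,1]$ with the following property. From a formula $\varphi$ of size $N$ one can compute, in polynomial time, integers $\lambda\le CN^{2/(n-1)}$ and $k\ge c\lambda^{n/2}$, and step functions $a,b:\Omega\to\Sigma$ with $b\ge0$ on a uniform mesh of at most $C\lambda^{n/2}$ cubes, such that the problem
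\begin{equation}\label{hard}
-\Delta u=\lambda\left(a(x)u+b(x)u^2(1-u)\right)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] It is $\kappa$-conditioned, and all of its weak solutions in $H^1_0(\Omega)$ are bounded.
\item[(ii)] It has exactly $1+2^k\#\varphi$ solutions.
\item[(iii)] Every nontrivial solution satisfies $\|u\|_{L^2(\Omega)}\ge c$. The construction assigns a mesh vertex $x_\alpha$ to each variable $\alpha$ of $\varphi$. For every nontrivial solution we have $|u(x_\alpha)-\bar u|\ge c$, and declaring $\alpha$ true when $u(x_\alpha)>\bar u$ satisfies $\varphi$.
\end{itemize}
\end{thm}

The ETH \cite{IP} asserts that, for some $\delta>0$, satisfiability of formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma \cite{IPZ}, one may equivalently let $N$ be the size. The randomized ETH is the same assertion for algorithms with bounded error probability. Time is measured in bit operations.

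\begin{thm}\label{lower}
Let $n\in\{2,3\}$, and consider the $\kappa$-conditioned problems \eqref{hard} with step coefficients as in Theorem~\ref{construction}, given as tables. It is NP-hard to distinguish those with one solution from those with more than $2^{c\lambda^{n/2}}$ solutions, and it is \#P-hard to count the solutions. Under the ETH, there is $c_0>0$ such that no algorithm with running time $O(\exp(c_0\lambda^{(n-1)/2}))$ does either of the following for all these problems:
\begin{itemize}
\item[(a)] decide whether there is a nontrivial solution;
\item[(b)] return the values of some nontrivial solution at the mesh vertices with error less than $c$, whenever such a solution exists.
\end{itemize}
Under the randomized ETH, the same holds for algorithms that succeed with probability at least $2/3$.
\end{thm}

\begin{proof}
Deciding whether $\#\varphi>0$ is NP-hard, and computing $\#\varphi$ is \#P-hard \cite{Val}. So the first two claims follow from Theorem~\ref{construction}(ii). An algorithm for (a) decides satisfiability. An algorithm for (b) does too: stop it at its time bound, read off an assignment by (iii), and test that assignment. Since $\lambda^{(n-1)/2}\le CN$, the total time is $O(\exp(Cc_0N))$ plus a polynomial in $N$. For small $c_0$ this contradicts the hypothesis.
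\end{proof}

In particular, under the randomized ETH, no choice of widths, sampling points, search directions, deflation operators or levels brings the method of \cite{HLXY} below this cost on all $\kappa$-conditioned problems. The next result shows that the power of $\lambda$ cannot be increased.

\begin{thm}\label{upper}
Fix $n\in\{1,2,3\}$, $d$, $\kappa$ and an accuracy $\eta>0$. There is a deterministic algorithm which computes the exact number of solutions of any $\kappa$-conditioned problem \eqref{model} in time
\[
T=\lambda^C\exp\left(C\lambda^{(n-1)/2}\right),\qquad C=C(n,d,\kappa,\eta).
\]
It then lists all solutions, each once and with error at most $\eta$ in the maximum norm, and the $j$-th one appears within time $j^2T$. Its input consists of $\lambda$ and the averages of the coefficients over $O(\lambda^{n/2})$ mesh cubes, each given to $O(1)$ binary digits.
\end{thm}

\subsection{A perturbation lemma}

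Let $Y$ be a Banach space and $\nu\ge1$. We call a $C^2$ map $\Phi:Y\to Y$ \emph{$\nu$-regular on $B_R$} if $\|\Phi''\|\le\nu$ on $B_R$ and
\[
v\in B_R,\quad \|\Phi(v)\|\le1/\nu\quad\Longrightarrow\quad \|v\|\le R-1,\quad \|\Phi'(v)^{-1}\|\le\nu .
\]
We call it \emph{globally $\nu$-regular} if $\|\Phi(v)\|\le1/\nu$ implies $\|v\|\le\nu$ and $\|\Phi'(v)^{-1}\|\le\nu$ for all $v\in Y$. Such a map is regular on every $B_R$ with $R\ge\nu+1$, with constant $\max\{\nu,\sup_{B_R}\|\Phi''\|\}$. We use the following form of the Newton--Kantorovich theorem.

\begin{lem}\label{pert}
Let $\Phi$ be $\nu$-regular on $B_R$.
\begin{itemize}
\item[(a)] If $v\in B_R$ and $\|\Phi(v)\|\le1/(4\nu^3)$, then $\Phi$ has exactly one zero $u$ in $B(v,1/(2\nu^2))$, and $\|u-v\|\le2\nu\|\Phi(v)\|$.
\item[(b)] Suppose that $\widetilde\Phi-\Phi$ and its first two derivatives are bounded by $\delta\le1/(32\nu^3)$ on $B_R$. Then $\widetilde\Phi$ is $2\nu$-regular on $B_R$, and there is a bijection between the zeros of $\Phi$ and of $\widetilde\Phi$ in $B_R$ which moves each zero by at most $4\nu\delta$ and fixes common zeros.
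\end{itemize}
\end{lem}

\begin{proof}
On the ball in (a), the map $w\mapsto w-\Phi'(v)^{-1}\Phi(w)$ has Lipschitz constant at most $1/2$. It moves the centre by at most $\nu\|\Phi(v)\|\le1/(4\nu^2)$, so the contraction principle gives (a). In (b), $\|\widetilde\Phi(v)\|\le1/(2\nu)$ implies $\|\Phi(v)\|\le1/\nu$, and regularity follows from a Neumann series. Now apply (a) to each of the two maps at the zeros of the other. Every zero of either map has exactly one zero of the other within distance $1/(8\nu^2)$, and that distance is at most $4\nu\delta$.
\end{proof}

\section{Construction of the hard problems}

Throughout this section $n\in\{2,3\}$. We pass from a formula to a formula on a grid, then to a network with signed couplings, then to a lattice equation with equal couplings, and finally to \eqref{hard}. The last three steps introduce parameters $\eps$, $\tau$ and $K$. They are fixed in this order, independently of the formula, and later constants may depend on those already fixed. We write $z\sim w$ for nearest neighbours in the grid under consideration.

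\subsection{Formulas on a grid}

A \emph{grid formula} labels each site of $\{1,\dots,\ell\}^n$ as a variable, a clause or a filler. A clause site carries a disjunction of one to three literals of distinct neighbouring variables. A grid edge is \emph{weak} if it joins a clause to a variable that does not occur positively in it. All other edges are \emph{strong}. The grid formula is \emph{connected} if the strong edges connect all sites.

\begin{lem}\label{grid}
From a formula $\varphi$ of size $N$ one can compute in polynomial time a connected grid formula with $\ell\le CN^{1/(n-1)}$, in which at least $\ell^n/3$ sites are not variables. Each variable of $\varphi$ is assigned a variable site, and restriction to these sites is a bijection from the satisfying assignments of the grid formula to those of $\varphi$.
\end{lem}

\begin{proof}
\emph{Step 1.} We first represent the variables by disjoint connected sets of sites, and each clause by a further site $p$. The sites $p-e_1$, $p+e_1$ and $p+e_2$ must belong to the first, second and third variable of the clause, as far as these exist. We may add variables whose values are uniquely determined by the original ones.

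Let $n=3$ and $r=\lceil\sqrt N\rceil$. Give the literal occurrences distinct sources $(Y_1,Y_2,0)$ with $Y_i\in\{4,12,\dots,8r-4\}$. Arrange them along a path that snakes through the rows, with the occurrences of each variable consecutive, and give the corresponding piece of the path to that variable. Place the clauses at distinct sites $p=(8i,8i',4r+2)$ with $0\le i,i'<r$. Each occurrence then has a target $(Y_1',Y_2',4r+2)$ among $p-2e_1$, $p+2e_1$, $p+2e_2$. Colour the occurrences greedily by $j\in\{1,\dots,2r\}$, so that two with the same $Y_2$ or the same $Y_1'$ have different colours. This is possible because each conflicts with at most $2r-2$ others. Join source and target by the path with corners
\[
(Y_1,Y_2,2j),\ (Y_1,Y_2+1,2j),\ (Y_1'+1,Y_2+1,2j),\ (Y_1'+1,Y_2+1,2j+1),\ (Y_1'+1,Y_2',2j+1),\ (Y_1',Y_2',2j+1),
\]
and continue one step from the target towards $p$. The first and last vertical segments of these paths lie on distinct lines with two even horizontal coordinates. Every site between them has either odd second coordinate $Y_2+1$ and height $2j$, or odd first coordinate $Y_1'+1$ and height $2j+1$. Hence the paths are disjoint.

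Let $n=2$. Represent the $i$-th variable by $[0,6N+3]\times\{2i\}$ and the $j$-th clause by $(6j,0)$. Join the clause to its variables by paths which leave it in the prescribed directions and ascend along the lines $y_1=6j-2$, $6j+2$ and $6j$. The only unwanted intersections are transversal crossings, and we remove them by the standard planar crossover (see \cite{Gol,Lic}). The relation $\gamma=\alpha|\beta:=\neg(\alpha\wedge\beta)$ is expressed by the clauses $\alpha\vee\gamma$, $\beta\vee\gamma$ and $\neg\alpha\vee\neg\beta\vee\neg\gamma$. Four such gates give $\alpha\oplus\beta=(\alpha|\gamma)|(\gamma|\beta)$. Three sums give $\sigma=\alpha\oplus\beta$, $\alpha'=\sigma\oplus\beta$ and $\beta'=\alpha\oplus\sigma$. At each of these stages the incidence graph of variables and clauses can be drawn in a disc with the inputs and outputs on the boundary, and the final cyclic order is $\alpha,\beta,\alpha',\beta'$. All values are determined by $\alpha$ and $\beta$, with $\alpha'=\alpha$ and $\beta'=\beta$. Draw this one graph on a sufficiently fine square grid, with the edges at each clause leaving in the prescribed directions and with the four terminals reaching the midpoints of the sides. Dilate the whole layout by a constant and insert this square at every crossing. The pieces into which the old variables are cut become new variables.

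In both cases the layout has side $O(N^{1/(n-1)})$.

\emph{Step 2.} Replace each site $p$ by the block $4p+\{0,1,2,3\}^n$, and give each variable the blocks of its sites. In the block of a clause, give
\[
\{0,1\}\times\{0,1\},\qquad \{2,3\}\times\{0,1\},\qquad \{2,3\}\times\{2,3\}
\]
to its first, second and third variable. These are relative coordinates, and for $n=3$ the third coordinate is arbitrary. The region of a variable is now a connected union of aligned cubes with two sites per side, so each of its grid edges lies on a cycle. By Robbins' theorem \cite{Rob}, a connected graph with this property has a strongly connected orientation. One is found by depth-first search.

\emph{Step 3.} Double all coordinates. The images of the sites of the regions become variable sites. At the midpoint of each oriented edge $\alpha\to\beta$ put the clause $\neg\alpha\vee\beta$. These implications say exactly that all variables in a region are equal.

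In the block of an original clause, put that clause at the relative position $(3,2)$. Here and below the third coordinate is $0$ if $n=3$. The clause is adjacent to its first two variables at $(2,2)$ and $(4,2)$. If it has a third variable, put an \emph{extra} variable at $(3,3)$ to stand for it, and make this equal to the variable at $(4,4)$ by two implications at $(4,3)$ and $(3,4)$. None of the sites $(3,2)$, $(3,3)$, $(4,3)$, $(3,4)$ has been used before. Translate by an even vector into a box with $\ell$ odd, leaving a margin of four sites, and label all remaining sites as fillers. The satisfying assignments are as claimed. Variable sites have even coordinate sum, so at least $\ell^n/3$ sites are not variables.

It remains to check connectedness. The set $O$ of sites with at least one odd coordinate is connected. It stays connected when the extra variables are removed. Indeed, these are at least eight apart, and the four horizontal neighbours of each are joined through the horizontal square of radius two around it, which lies in $O$. For $n=3$, each vertical neighbour is joined to a horizontal one in two steps within $O$. The remaining set $O'$ contains all clauses and no variables, so its edges are strong. Every variable occurs positively in some implication, and every filler outside $O'$ has a neighbour in $O'$. Thus every other site is joined to $O'$ by a strong edge.
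\end{proof}

\subsection{A cubic network}

Take the grid formula of Lemma~\ref{grid}, and let $k$ be the number of its clauses and fillers. For a small rational $\eps>0$, define symmetric couplings on the grid edges by
\[
\omega_{zw}=\begin{cases}10&\text{on strong edges},\\ -1&\text{between a clause and a variable that occurs negatively in it},\\ \eps&\text{on the other weak edges}.\end{cases}
\]
For a clause $z$, let $I_z$ be the set of its variables and $\beta_z=\sum_{w\in I_z}|\omega_{zw}|-1$. Put
\[
g_z(s)=s\left(M_z(s-1)^2-m_z\right),\qquad
(M_z,m_z)=\begin{cases}(\eps^{-2},1)&\text{for a variable},\\ (\eps^{-3},\eps\beta_z)&\text{for a clause},\\ (\eps^{-4},1)&\text{for a filler},\end{cases}
\]
and consider the map
\begin{equation}\label{network}
\cN(\zeta)_z=g_z(\zeta_z)-\sum_{w\sim z}\omega_{zw}(\zeta_w-\zeta_z).
\end{equation}
Each $g_z$ has a simple root at $0$ and is close to having a double root at $1$. The roots near $1$ disappear if a strongly coupled neighbour is near $0$. At a clause they also disappear if the clause is false. One false clause therefore forces the whole network to zero.

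\begin{lem}\label{net}
There are constants $\eps$ and $\nu$ such that $\cN$ is globally $\nu$-regular and has exactly $1+2^k\#\varphi$ zeros. Every zero $\zeta\ne0$ satisfies $\zeta_z\ge3/4$ at all sites and $|\zeta_z-1|\ge\eps/2$ at the variables. Declaring $z$ true when $\zeta_z>1$ satisfies the grid formula.
\end{lem}

\begin{proof}
In this proof $C$ is independent of $\eps$. Let $\eps$ be small and $\|\cN(\zeta)\|\le\eps^2$. The sum in \eqref{network} is at most $120\|\zeta\|$ in modulus, whereas $|g_z(s)|\ge(\eps^{-2}-1)|s|$ for $|s|\ge2$. Considering a largest component, we get $\|\zeta\|\le2$, and hence $|\zeta_z|(\zeta_z-1)^2\le C/M_z$. So each site is either \emph{off}, with $|\zeta_z|\le C\eps^2$, or \emph{on}, with $|\zeta_z-1|\le CM_z^{-1/2}\le C\eps$.

Suppose that both kinds occur. By connectedness, some site $z$ that is on has a strong edge to a site that is off. It has at most five other edges, each with coupling at least $-1$. The sum in \eqref{network} is therefore at most $-5+C\eps$, while $g_z(\zeta_z)\ge-1-C\eps$. This gives $\cN(\zeta)_z\ge3$, a contradiction.

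Suppose that all sites are off. On the convex set $B_{C\eps^2}$, the diagonal entries of $\cN'$ are at least $\eps^{-2}/2$, and the moduli of the other entries in a row sum to at most $60$. Hence $\|(\cN')^{-1}\|\le1$ there. The same holds for averages of $\cN'$, so $0$ is the only zero in this set.

Suppose that all sites are on. The sum in \eqref{network} is now $O(\eps)$, so $M_z(\zeta_z-1)^2\le C\eps$ at a clause. Write $\zeta_z=1+\eps\xi_z$ at the variables and $\zeta_z=1+\eps^2\xi_z$ elsewhere. Then $\|\xi\|\le R$ for some $R\ge10$ independent of $\eps$. After the clause components are divided by $\eps$, the map $\cN$, as a function of $\xi$, differs by $O(\eps)$ in $C^2(B_R)$ from
\[
\cN_0(\xi)_z=\begin{cases}\xi_z^2-1&\text{for a variable or a filler},\\ \xi_z^2-\beta_z-\sum_{w\in I_z}\omega_{zw}\xi_w&\text{for a clause}.\end{cases}
\]
If $\xi_w=\pm1$ at the variables, with $+1$ meaning true, then
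\[
\beta_z+\sum_{w\in I_z}\omega_{zw}\xi_w=-1+2\sum_{w\in I_z:\text{ the literal of $w$ is true}}|\omega_{zw}|.
\]
This equals $-1$ for a false clause and lies in $[1,59]$ for a true one. So $\cN_0$ has exactly $2^k$ zeros over each satisfying assignment, and no others.

The same formula shows that $\|\cN_0(\xi)\|\le1/100$ implies $1/2\le|\xi_z|\le8$ at all sites. With the variables listed first, $\cN_0'(\xi)$ is a two-by-two block triangular matrix with diagonal entries $2\xi_z$, diagonal blocks that are diagonal matrices, and a bounded off-diagonal block. Its inverse is therefore bounded. Thus $\cN_0$ is regular on $B_R$ with an absolute constant. Fix $\eps$ so small that Lemma~\ref{pert}(b) applies and moves the zeros by at most $1/2$. Undoing the scalings changes the bound on the inverse by a constant factor, and the lemma follows.
\end{proof}

\subsection{Reduction to equal couplings}

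The Laplacian will couple all neighbours equally. We produce the signed couplings $\omega_{zw}$ by inserting sites with linear equations. Let $L=2\ell$ and $\Lambda=\{1,\dots,L-1\}^n$, and let $\cA$ be the adjacency matrix of $\Lambda$. A site $z$ of the network is placed at $\hat z=2z-(1,\dots,1)$. We call these sites \emph{cubic} and all others \emph{linear}. For a linear site $e$, put $\omega_e=\omega_{zw}$ if $e$ is the midpoint of $\hat z$ and $\hat w$ with $z\sim w$, and $\omega_e=1$ otherwise. For a rational $0<\tau\le1/120$, define
\[
q_{\hat z}(s)=\tau\Big(g_z(s)+2s\sum_{w\sim z}\omega_{zw}\Big),\qquad q_e(s)=\frac{s}{\tau\omega_e},\qquad
\Psi(\zeta)=\big(q_z(\zeta_z)\big)_{z\in\Lambda}-\cA\zeta .
\]
The polynomials $q_z(s)=\sum_{j=1}^3q_{z,j}s^j$ belong to a fixed finite set, and
\begin{equation}\label{signs}
q_{z,3}>0,\quad q_{z,2}=-2q_{z,3}\quad\text{at cubic sites},\qquad |q_{z,1}|\ge4n\quad\text{at linear sites}.
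\end{equation}

\begin{lem}\label{lattice}
There are constants $\tau$ and $\nu_0$ such that $\Psi$ is globally $\nu_0$-regular and has exactly $1+2^k\#\varphi$ zeros. On the cubic sites, every nonzero zero of $\Psi$ is within $\eps/4$ of a nonzero zero of $\cN$.
\end{lem}

\begin{proof}
Denote the unknown at $\hat z$ by $\zeta_z$ and the unknown at a linear site $e$ by $\tau\theta_e$, and divide the cubic components of $\Psi$ by $\tau$. We obtain a map $\Psi_\tau$ with components
\[
g_z(\zeta_z)+2\zeta_z\sum_{w\sim z}\omega_{zw}-\sum_{e\sim\hat z}\theta_e,\qquad\quad
\frac{\theta_e}{\omega_e}-\sum_{\hat z\sim e}\zeta_z-\tau\sum_{\text{linear }e'\sim e}\theta_{e'} .
\]
If $\|\Psi_\tau\|\le1$, the second group gives $\|\theta\|\le20+40\|\zeta\|$. The first group, at a largest component of $\zeta$, then gives $\|\zeta\|\le C$. So $(\zeta,\theta)$ lies in a ball independent of $\tau$.

For $\tau=0$, use $\theta_e'=\theta_e/\omega_e-\sum_{\hat z\sim e}\zeta_z$ as new unknowns. The components become $\cN(\zeta)_z-\sum_{e\sim\hat z}\omega_e\theta'_e$ and $\theta'_e$. By Lemma~\ref{net}, $\Psi_0$ is globally regular with a uniform constant, and its zeros correspond to those of $\cN$. Apply Lemma~\ref{pert}(b) on a sufficiently large fixed ball, fix $\tau$ small, and undo the scalings.
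\end{proof}

\subsection{From the lattice to the elliptic equation}

We work on $Q=(0,L)^n$. The \emph{wells} are the cubes $W_z=z+(-\frac14,\frac14)^n$, $z\in\Z^n$. Fix a bounded, even, $1$-periodic function $V$ which vanishes on $[-\frac14,\frac14]$ and is positive on $(\frac14,\frac34)$. For $K\ge1$, let $(E,t)$ be the first Dirichlet eigenpair of $-d^2/ds^2+KV$ on $(-1,1)$. We take $t>0$ and $\int t^2=1$, and extend $t$ by zero. It is even. Put
\[
J=2|t'(1)|>0,\qquad H=-\Delta+K\sum_{i=1}^nV(y_i)-nE,\qquad \psi(s)=2\cos(2\pi s)\,\mathbf 1_{|s|\le1/4}.
\]
Let $\vartheta>0$ be the periodic solution of $-\vartheta''+KV\vartheta=1$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $L$ and in the formula. We have
\begin{equation}\label{limits}
E\to4\pi^2,\qquad \|t-\psi\|\to0,\qquad J\to0,\qquad \max_{[1/4,\,3/4]}\vartheta\to0 .
\end{equation}
Indeed, testing with $\psi$ gives $E\le4\pi^2$. So $t$ is bounded in $H_0^1$ and $\int Vt^2\to0$. Every uniform limit point of $t$ is nonnegative, has $L^2$ norm one, vanishes where $V>0$, and has Dirichlet integral at most $\liminf E$ along the subsequence. The first eigenvalues of $(-1,-\frac34)$, $(-\frac14,\frac14)$ and $(\frac34,1)$ are $16\pi^2$, $4\pi^2$ and $16\pi^2$, which proves the first two limits. On $[\frac34,1]$ we have $t(s)=\frac{J}{2\sqrt E}\sin(\sqrt E(1-s))$, and $t(\frac34)\to0$ gives the third. Finally, $\int(\vartheta'^2+KV\vartheta^2)=\int\vartheta$ over a period. So $\vartheta$ is bounded in $H^1$ and $\int V\vartheta^2\to0$, and compactness gives the fourth.

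Define
\[
t_z(y)=\prod_it(y_i-z_i),\qquad \phi_z(y)=\prod_i\psi(y_i-z_i),\qquad (\cP u)_z=\int_Qu\phi_z\ \ (z\in\Lambda),\qquad \cE\zeta=\sum_{z\in\Lambda}\zeta_z\phi_z .
\]
Then $\cP\cE=I$ and $\|\cE\zeta\|=2^n\|\zeta\|$. We set $\zeta_z=0$ for $z\notin\Lambda$.

For $z\in\Lambda$, the function $t_z$ satisfies $Ht_z=0$ in $D_z=z+(-1,1)^n\subset Q$ and vanishes on $\partial D_z$. Green's formula therefore gives, for $u\in H^2(D_z)$, the exact identity
\begin{equation}\label{green}
\int_{D_z}t_z\,J^{-1}Hu=-\sum_{w=z\pm e_i}m_{zw}(u),\qquad m_{zw}(u)=\frac12\int_{S_{zw}}u\prod_{j\ne i}t(y_j-z_j),
\end{equation}
where $S_{zw}$ is the face of $D_z$ with centre $w=z\pm e_i$. Since $\psi(0)=2$, we have $m_{zw}(\cE\zeta)=\zeta_w+o(1)\|\zeta\|$.

\begin{lem}\label{local}
Let $u\in X(Q)$, $g=J^{-1}Hu$ and $\zeta=\cP u$. Suppose that $\|u\|\le U$ and $g\sgn u\le U$ almost everywhere. Then
\begin{itemize}
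\item[(a)] $-\Delta|u|\le CU$ in $Q$, and $|u|\le o(1)U$ outside the wells;
\item[(b)] $\|u-\zeta_z\phi_z\|_{L^r(W_z\cap Q)}\le o(1)\left(U+\|g\|_{L^r(W_z\cap Q)}\right)$ for $r\in\{1,\infty\}$ and $z\in\Z^n$;
\item[(c)] $|(\cA\zeta+\cP g)_z|\le C\|u-\cE\zeta\|+o(1)\left(U+\|g\|_{L^1(D_z)}\right)$ for $z\in\Lambda$;
\item[(d)] $\int t_z\,g\sgn u\ge-CU$ for $z\in\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Kato's inequality gives, in the weak sense,
\[
-\Delta|u|+K\sum_iV(y_i)|u|\le nE|u|+Jg\sgn u\le CU .
\]
By the maximum principle, $|u(y)|\le CU\vartheta(y_i)$ for every $i$. Now use \eqref{limits}.

(b) Extend $u$ and $g$ by odd reflection in the faces of $Q$. The equation is preserved, and $\int u\phi_z=0$ for $z\in\partial Q$, so we may work on a whole well. Let $h$ be harmonic in $W_z$ with the boundary values of $u$. By (a), $\|h\|\le o(1)U$. The function $u-h\in H_0^1(W_z)$ satisfies
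\[
(-\Delta-4\pi^2n)(u-h)=n(E-4\pi^2)u+Jg+4\pi^2nh .
\]
The kernel of the Dirichlet operator on the left is spanned by $\phi_z$. Its reduced resolvent maps $L^2$ into $H^2\subset L^\infty$. Hence it is bounded on $L^\infty$ and, being symmetric, on $L^1$. This proves (b).

(c) In \eqref{green}, replace $t_z$ by $\phi_z$ on the left and $u$ by $\cE\zeta$ on the right.

(d) Apply \eqref{green} to $u_\delta=(u^2+\delta)^{1/2}$, use $-\Delta u_\delta\le-(u/u_\delta)\Delta u$, and let $\delta\to0$.
\end{proof}

We now put the polynomials $q_z$ into the wells. Fix a bounded $\chi\ge0$ with compact support in $W_0$ and positive integral. Let $\chi_z=\chi(\cdot-z)$ and $\mu_j=\int\chi\phi_0^{j+1}$. Choose rational numbers $\gamma_j=(1+o(1))J/\mu_j$ for $j=1,2,3$, and let $\upsilon\in L^\infty(Q)$ be arbitrary with $\|\upsilon\|\le2/K$. Set
\[
p(y,s)=\upsilon(y)s-\sum_{z\in\Lambda}\chi_z(y)\sum_{j=1}^3\frac{\gamma_j}{J}q_{z,j}s^j,\qquad
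p_0(y,s)=-\sum_{z\in\Lambda}\chi_z(y)\sum_{j=1}^3\frac{q_{z,j}}{\mu_j}s^j .
\]
The coefficients of $p-p_0$ are $o(1)$, and $(\cP p_0(\cdot,\cE\zeta))_z=-q_z(\zeta_z)$. Our equation is
\begin{equation}\label{pde}
J^{-1}Hu=p(y,u),\qquad u\in X(Q).
\end{equation}
A perturbation argument only describes the solutions in a given ball, so we first rule out large ones.

\begin{lem}\label{apriori}
There is a constant $R_0$ such that, for $K\ge R_0$, every $u\in X(Q)$ with $\|J^{-1}Hu-p(\cdot,u)\|\le1$ satisfies $\|u\|\le R_0$.
\end{lem}

\begin{proof}
Let $U=\|u\|\ge1$, $g=J^{-1}Hu$ and $\zeta=\cP u$. In this proof, $o(U)$ denotes a quantity whose ratio to $U$ tends to zero uniformly as $\min\{K,U\}\to\infty$. By \eqref{signs} and Young's inequality,
\[
g\sgn u\le CU-c\sum_{z\text{ cubic}}\chi_z|u|^3,\qquad |g|\le CU+C\sum_{z\text{ cubic}}\chi_z|u|^3 .
\]
Thus Lemma~\ref{local} applies with $CU$ in place of $U$. For large $K$ we have $t_z\ge c$ on the support of $\chi_z$, so part (d) gives
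\begin{equation}\label{l1}
\int\chi_z|u|^3\le CU\quad\text{for cubic }z,\qquad\text{and hence}\qquad \|g\|_{L^1(D_z)}\le CU\quad\text{for all }z\in\Lambda .
\end{equation}

Let $z$ be cubic. By (b), $\|u-\zeta_z\phi_z\|_{L^1(W_z)}=o(U)$, while \eqref{l1} gives $\int\chi_z|u|\le CU^{1/3}$. Therefore $\zeta_z=o(U)$ and $\|u\|_{L^1(W_z)}=o(U)$. A Euclidean ball of radius $\rho<\frac12$ around $y\in W_z$ meets no other well. So (a) and the mean value inequality give
\[
|u(y)|\le C\rho^2U+\rho^{-n}o(U).
\]
Since $\rho$ is arbitrary, $\sup_{W_z}|u|=o(U)$.

In every other well $|g|\le CU$, and we use (b) with $r=\infty$. Together with (a), this gives $\|u-\cE\zeta\|=o(U)$. At a linear site we then have $(\cP g)_z=-q_{z,1}\zeta_z+o(U)$. By (c) and \eqref{l1}, it follows that $q_{z,1}\zeta_z=(\cA\zeta)_z+o(U)$. As $|q_{z,1}|\ge4n$ and $\|\cA\|\le2n$, we obtain $\|\zeta\|\le\frac12\|\zeta\|+o(U)$. Hence $U=o(U)$, which is impossible when both $K$ and $U$ are large.
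\end{proof}

\begin{lem}\label{transfer}
There is a constant $C$ such that the following holds for all large $K$. The solutions $u$ of \eqref{pde} correspond bijectively to the zeros $\zeta$ of $\Psi$, with $0$ corresponding to $0$ and $\|u-\cE\zeta\|=o(1)$. If $v\in X(Q)$ and $\|J^{-1}Hv-p(\cdot,v)\|\le1/C$, then $\|v\|\le C$ and $\|h\|\le C\|J^{-1}Hh-p_s(\cdot,v)h\|$ for all $h\in X(Q)$.
\end{lem}

\begin{proof}
Let $\sigma=2n+1$ and $\cR_0=\cE(\sigma-\cA)^{-1}\cP$, and note that $\|(\sigma-\cA)^{-1}\|\le1$. Suppose that $u\in X(Q)$ and $(J^{-1}H+\sigma)u=h$. Lemma~\ref{local}(a)--(c), with $g=h-\sigma u$, gives
\[
\|u-\cE\cP u\|+\|(\sigma-\cA)\cP u-\cP h\|\le o(1)(\|u\|+\|h\|).
\]
Hence $\|u-\cR_0h\|\le o(1)\|h\|$. By the Fredholm alternative and elliptic regularity, $\cR=(J^{-1}H+\sigma)^{-1}:L^\infty(Q)\to X(Q)$ exists, and $\|\cR-\cR_0\|=o(1)$ on $L^\infty(Q)$. Consider on $L^\infty(Q)$ the maps
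\[
\Phi(u)=u-\cR(\sigma u+p(\cdot,u)),\qquad \Phi_0(u)=u-T_0(u),\qquad T_0(u)=\cR_0(\sigma u+p_0(\cdot,u)).
\]
They differ by $o(1)$ in $C^2(B_R)$, where $R=\max\{R_0,2^n\nu_0+2\}$. The zeros of $\Phi$ are the solutions of \eqref{pde}, and by Lemma~\ref{apriori} they all lie in $B_R$. The map $T_0$ takes values in the range $Z$ of $\cE$, and
\begin{equation}\label{conj}
\Phi_0(\cE\zeta)=\cE(\sigma-\cA)^{-1}\Psi(\zeta).
\end{equation}
So the zeros of $\Phi_0$ are the functions $\cE\zeta$ with $\Psi(\zeta)=0$.

We check that $\Phi_0$ is regular on $B_R$ with a uniform constant. Let $u\in B_R$ and $\|\Phi_0(u)\|\le\delta$, and write $u_1=T_0(u)=\cE\zeta$. Then $\|u-u_1\|\le\delta$, so $\|\Psi(\zeta)\|\le C\delta$ by \eqref{conj}. For a small constant $\delta$, Lemma~\ref{lattice} gives $\|u\|\le2^n\nu_0+\delta\le R-1$, together with a bound on the inverse of $\Phi_0'(u_1)|_Z$. Since $T_0'(u_1)$ maps into $Z$,
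\[
\Phi_0'(u_1)^{-1}=I+\left(\Phi_0'(u_1)|_Z\right)^{-1}T_0'(u_1).
\]
A Neumann series then bounds $\Phi_0'(u)^{-1}$.

Lemma~\ref{pert}(b) now gives the bijection and the regularity of $\Phi$ on $B_R$. The last assertion follows from this regularity, Lemma~\ref{apriori}, and the identities $\Phi(v)=\cR(J^{-1}Hv-p(\cdot,v))$ and $\Phi'(v)h=\cR(J^{-1}Hh-p_s(\cdot,v)h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{construction}}

Take $V=1$ on $(\frac14,\frac34)$, and let $\chi$ be the indicator function of $[-\frac18,\frac18]^n$. Fix an integer $K$ so large that Lemma~\ref{transfer} holds with $\|u-\cE\zeta\|\le\eps/8$. Choose a rational $\widetilde E$ with $n|\widetilde E-E|\le J/K$, and let $\upsilon=n(\widetilde E-E)/J$. Put $\varrho=2\gamma_2/\gamma_3$. By \eqref{signs}, the substitution $u=\varrho w$ turns \eqref{pde} into $-\Delta w=\tilde aw+\tilde bw^2(1-w)$, where
\[
\tilde a=n\widetilde E-K\sum_iV(y_i)-\gamma_1\sum_{z\in\Lambda}q_{z,1}\chi_z,\qquad
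\tilde b=\gamma_3\varrho^2\sum_{z\text{ cubic}}q_{z,3}\chi_z\ge0 .
\]
These are step functions on the mesh of side $1/8$, with values in a fixed finite set of rational numbers. Let $C_*$ be an integer which is at least twice the largest modulus in this set, and define
\[
\lambda=C_*L^2,\qquad a(x)=\tilde a(Lx)/C_*,\qquad b(x)=\tilde b(Lx)/C_* .
\]
Then $u$ solves \eqref{pde} if and only if $u(Lx)/\varrho$ solves \eqref{hard}. The numbers $\eps,\tau,K,\widetilde E,\gamma_j$ are fixed rational constants, so the tables of $a$ and $b$ are computed from the grid formula in polynomial time. The bounds on $\lambda$ and $k$ follow from Lemma~\ref{grid}.

Since $H_0^1\subset L^6$, a weak solution of \eqref{hard} lies in $H^2\subset L^\infty$. Under the change of variables, the residual in \eqref{cond} is a fixed multiple of that in Lemma~\ref{transfer}, and the same holds for the linearizations. This proves (i). Lemmas~\ref{lattice} and~\ref{transfer} give (ii).

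Let $u$ be a nontrivial solution of \eqref{pde}, and let $\zeta$ be the corresponding zero of $\Psi$. By Lemmas~\ref{net} and~\ref{lattice}, $\zeta\ge\frac12$ at all $(L/2)^n$ cubic sites, which gives the $L^2$ bound. At a variable site we have $|\zeta_{\hat z}-1|\ge\eps/4$ and $|u(\hat z)-2^n\zeta_{\hat z}|\le\eps/8$, and the signs of $\zeta_{\hat z}-1$ satisfy the grid formula. So (iii) holds with $\bar u=2^n/\varrho$ and $x_\alpha=\hat z/L$, where $z$ is the site assigned to $\alpha$. \qed

\begin{remark}
Neither discontinuous nor exactly tuned coefficients are needed. Section 3.4 allows smooth $V$ and $\chi$. Then (i)--(iii) hold with $a,b\in C^\infty(\overline\Omega)$, and all solutions are classical. It also allows any $\upsilon$ with $\|\upsilon\|\le2/K$. Hence (i)--(iii) persist when $a$ is changed by any function whose maximum norm is below a constant independent of $\lambda$.
\end{remark}

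\section{A matching algorithm}

In this section we prove Theorem~\ref{upper}. Constants may depend on $n,d,\kappa,\eta$, and the notation of Section 3 is no longer in force. We reduce the problem to a banded polynomial system, whose approximate zeros can be searched by dynamic programming. For counting, the difficulty is that each zero has many approximations, and that their number varies from one zero to another. We give them signed weights which add up to one for every zero.

\subsection{Discretization}

Let $L=\lceil\sqrt\lambda\,\rceil$, $Q=(0,L)^n$ and $g(y,s)=s+\lambda L^{-2}f(y/L,s)$, and note that $\frac14\le\lambda L^{-2}\le1$. Let $\cG=(1-\Delta)^{-1}$ with Dirichlet conditions on $Q$. The rescaled solutions are the zeros of
\[
\Phi(u)=u-\cG g(\cdot,u),\qquad u\in L^\infty(Q),
\]
and they lie in $B_R$ with $R=\lceil\kappa\rceil+2$.

This map is $\nu$-regular on $B_R$ for a constant $\nu$. Indeed, let $v\in B_R$ and $\|\Phi(v)\|\le\delta$. The function $v_1=\cG g(\cdot,v)\in X(Q)$ is within $\delta$ of $v$, and $(1-\Delta)v_1-g(\cdot,v_1)=O(\delta)$. For small $\delta$, \eqref{cond} gives $\|v\|\le R-1$. Together with the Fredholm alternative, it also bounds
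\[
\Phi'(v_1)^{-1}=I+(1-\Delta-g_s(\cdot,v_1))^{-1}g_s(\cdot,v_1),
\]
and a Neumann series bounds $\Phi'(v)^{-1}$. By Lemma~\ref{pert}(a), there is a solution near every function of small residual, and distinct solutions are more than $1/(2\nu^2)$ apart. Decreasing $\eta$, we may assume that they are more than $8\eta$ apart.

Divide $Q$ into $M=(mL)^n$ cubes of side $1/m$, with centres $y_1,\dots,y_M$ in lexicographic order. Identify step functions with vectors in $\R^M$, and let $P$ be the averaging operator. The operator $\cG$ is convolution of the odd periodic extension with the Bessel kernel, which is integrable and even in each coordinate. Approximate this kernel in $L^1$ by $k_1\in C_c^1(\R^n)$ with the same symmetries, and put
\[
A_{ij}=m^{-n}\sum_\gamma\sgn(\gamma)\,k_1(y_i-\gamma y_j).
\]
Here $\gamma$ runs over the group generated by the reflections in the faces of $Q$, and $\sgn(\gamma)$ is the determinant of its linear part. The matrix $A$ is symmetric. Replacing the arguments of $k_1$ by the centres of their cubes changes the convolution operator by $O(1/m)$. So $\|\cG-AP\|$ is as small as we wish, uniformly in $L$, for a fixed choice of $k_1$ and $m$. We round the finitely many values of $k_1$ that occur to rational numbers, keeping the symmetries.

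On each cube, add small constants to the coefficients of $g$ so that their averages become rational numbers with a fixed denominator. Call the result $\tilde g$. By Lemma~\ref{pert}(b), the map $u\mapsto u-AP\tilde g(\cdot,u)$ is $2\nu$-regular on $B_R$. Its zeros there correspond to the solutions, with error at most $\eta/2$. These zeros are step functions, and the inverse of the derivative preserves step functions. So the same statements hold for the restriction
\[
F(\zeta)=\zeta-A\big(\bar g_i(\zeta_i)\big)_{i=1}^M,\qquad \zeta\in\R^M,
\]
where $\bar g_i$ is the average of $\tilde g$ over the $i$-th cube. Let $\cZ$ be the set of zeros of $F$ in $B_R$, and put $\nu_1=2\nu$.

\subsection{A counting formula}

The zeros of $F$ may have index $+1$ or $-1$, so we use the gradient of the least squares functional,
\[
G(\zeta)=F'(\zeta)^TF(\zeta).
\]
At $\zeta^*\in\cZ$ we have $G'=F'^TF'$, and so the index of $G$ is $+1$. Each $F_i$ and $G_i$ depends on at most $C$ coordinates $\zeta_j$, all with $|i-j|\le\beta$ for some $\beta\le CL^{n-1}$. Each coordinate enters at most $C$ components. Let $C_1\ge1$ be a Lipschitz constant of $F$ and $G$ on $B_R$.

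Fix $\rho>0$ with $\rho\le\eta/2$, $\rho\le1/(4\nu_1^2)$ and $2C_1\rho\le1/\nu_1$. The cubes $B(\zeta^*,\rho)$, $\zeta^*\in\cZ$, are disjoint. On $B(\zeta^*,2\rho)$, Taylor's formula gives $\|F(\zeta)\|\ge\|\zeta-\zeta^*\|/(2\nu_1)$, and regularity gives $\|F'(\zeta)^{-1}\|\le\nu_1$. Write $F'=I-AD$ with $D$ diagonal. Then $(F'^T)^{-1}=I+D(F')^{-1}A$ is bounded as well. Hence, for a constant $0<c_1\le1$,
\begin{equation}\label{growth}
\|G(\zeta)\|\ge c_1\|\zeta-\zeta^*\|\qquad\text{on }B(\zeta^*,2\rho).
\end{equation}
Choose positive rational constants $\delta\le\min\{1/(4\nu_1^3),\rho/(4\nu_1)\}$ and $h\le\rho/2$ with $C_1h<c_1\rho$ and $C_1^2h\le c_1\delta$. Define
\[
\cX=\{\zeta\in h\Z^M\cap B_R:\|F(\zeta)\|\le\delta\}.
\]
By Lemma~\ref{pert}(a), every point of $\cX$ is within $\rho/2$ of a zero. Conversely, a grid point nearest to a zero belongs to $\cX$.

Let $s_i:\R^M\to[0,1]$ equal $1$ at the points of $h\Z^M$ where $G_i>0$, equal $0$ at the other grid points, and be multilinear on each \emph{cell} $\zeta+[0,h]^M$, $\zeta\in h\Z^M$. It depends only on the coordinates on which $G_i$ depends. Put $s=(s_1,\dots,s_M)$.

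\begin{lem}\label{count}
We have $\displaystyle\#\cZ=\sum_{\zeta\in\cX}\int_{\zeta+[0,h]^M}\det s'$.
\end{lem}

\begin{proof}
Fix $\zeta^*\in\cZ$ and let $B=B(\zeta^*,\rho)$. By \eqref{growth}, at each point of $\partial B$ some component satisfies $|G_i|>C_1h$. This component keeps its sign on a cell containing the point, so $s_i=1$ there if $G_i>0$ and $s_i=0$ if $G_i<0$. Hence, for every $v\in(0,1)^M$, the linear homotopy from $G$ to $s-v$ has no zero on $\partial B$. It follows that $\deg(s,B,v)=\deg(G,B,0)=1$. The area formula now gives
\[
\int_B\det s'=\int_{(0,1)^M}\deg(s,B,v)\,dv=1 .
\]
Consider a cell with corner $\zeta$ that meets $B$ and on which $\det s'\not\equiv0$. No $s_i$ is constant on it, so every $G_i$ vanishes somewhere on it, and $\|G(\zeta)\|\le C_1h$. By \eqref{growth}, $\|F(\zeta)\|\le C_1^2h/c_1\le\delta$, and thus $\zeta\in\cX$. On the other hand, every cell with corner in $\cX$ is contained in exactly one of the cubes $B$. Summing over $\cZ$ proves the formula.
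\end{proof}

\subsection{Evaluation and proof of Theorem~\ref{upper}}

On a cell, let $s_{i,\zeta}(t)=s_i(\zeta+ht)$ for $t\in[0,1]^M$. This is a multilinear polynomial in $t$. Each $t_j$ occurs in at most $C$ of these polynomials, so their Jacobian determinant has degree at most $C$ in each $t_j$. A fixed Newton--Cotes rule, with rational nodes $\mathcal T$ and rational weights $\varpi$, therefore integrates it exactly in each variable. Expanding the determinant, we obtain
\begin{equation}\label{sum}
\#\cZ=\sum_{\zeta\in(h\Z\cap[-R,R])^M}\ \sum_{t\in\mathcal T^M}\ \sum_{\pi\in S_M}\sgn(\pi)\prod_{i=1}^M\left(\mathbf 1_{|F_i(\zeta)|\le\delta}\ \varpi(t_i)\,\frac{\partial s_{i,\zeta}}{\partial t_{\pi(i)}}(t)\right).
\end{equation}
The $i$-th factor vanishes unless $|\pi(i)-i|\le\beta$. Apart from $\pi(i)$, it depends only on the pairs $(\zeta_j,t_j)$ with $j$ in the window $\mathcal W_i=\{j:1\le j\le M,\ |j-i|\le\beta\}$. The sum can thus be evaluated in one sweep.

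\begin{center}
\begin{minipage}{0.94\linewidth}
\hrule\vspace{0.5em}
\noindent\textbf{Algorithm 1: Counting the solutions}\vspace{0.5em}

\noindent\textbf{Input:} The system $F$ and the constants $R,h,\delta$. A state at stage $i$ consists of the pairs $(\zeta_j,t_j)$, $j\in\mathcal W_i$, and the subset of $\mathcal W_i$ marked as used.
\begin{enumerate}
\item At stage $0$, give weight one to each state with no used index.
\item For $i=1,\dots,M$, extend each state by every choice of the pair that enters the window, if any, and of an unused index $\pi(i)\in\mathcal W_i$.
\item For each extension, multiply the weight by the $i$-th factor in \eqref{sum} and by $(-1)^r$, where $r$ is the number of used indices larger than $\pi(i)$. Mark $\pi(i)$ as used, discard the data outside $\mathcal W_i$, and add the weights of equal states before going to the next $i$.
\end{enumerate}
\noindent\textbf{Output:} The sum of the weights at stage $M$.
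\vspace{0.5em}\hrule
\end{minipage}
\end{center}

Every earlier value of $\pi$ that is at least $\pi(i)$ lies in the stored window. So the algorithm sums over permutations and counts their inversions correctly, and its output is \eqref{sum}. There are at most $C^{\beta+1}$ states at each stage. The factors belong to a fixed finite set of rational numbers, so all weights have bit length polynomial in $M$. Since $M\le C\lambda^{n/2}$ and $\beta\le C\lambda^{(n-1)/2}$, the cost is at most $T$.

It remains to list the solutions. Each point of $\cX$ is within $\eta$ of exactly one solution, and two points belong to the same solution if and only if their distance is at most $2\eta$. Suppose that $\zeta^1,\dots,\zeta^{j-1}\in\cX$ have been listed. For any product of intervals $I\subset\R^M$, the number of points of $\cX\cap I$ that belong to unlisted solutions is
\[
\#(\cX\cap I)-\sum_{l<j}\#\left(\cX\cap I\cap B(\zeta^l,2\eta)\right).
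\]
Each term is computed by the same sweep without $t$ and $\pi$. If the difference is positive for $I=\R^M$, we fix the coordinates one after another while keeping it positive, and arrive at $\zeta^j$. This takes $O(jM)$ sweeps. After enlarging the constant in $T$, the theorem follows. \qed

\section{Conclusion}

For uniformly well-conditioned equations with polynomial nonlinearity and variable coefficients on a square or a cube, a second solution can be found and all solutions can be counted in time $\exp(C\sqrt\lambda)$ for $n=2$ and $\exp(C\lambda)$ for $n=3$. Under the ETH, only the constant $C$ can be improved, once the degree is at least three and the conditioning constant is large enough. Non-degeneracy, which is enough for the local error estimate of \cite{HLXY}, therefore does not lead to an efficient global search.

These are worst-case statements with large constants, and they do not conflict with the experiments in \cite{HLXY}. The construction also uses the fact that $b$ vanishes on part of the domain. If $b$ has a positive lower bound, monotone iteration \cite{Sat} converges to the smallest and the largest solution, and these coincide exactly when the solution is unique. We do not know the cost of counting solutions in that case, or for equations with constant coefficients.

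\end{document}
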